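# A Short Convergence Proof for Iterative $\ell^p$ Thresholding under Finite Basis Injectivity

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given for the convergence theorem of Bredies, Lorenz and Reiterer. It concerns Tikhonov functionals with an $\ell^p$ penalty, rational $p\in\,]0,1[$, and a bounded linear operator that is injective on finitely supported sequences. The theorem asserts that iterative thresholding, with step-sizes tending to the critical constant from below, converges strongly to a quasi-global minimizer. The proof needs neither Gröbner bases nor the Kurdyka–Łojasiewicz inequality, and it dispenses with both spectral hypotheses of the original statement. An appendix, which is not used in this proof, extends the result to irrational $p\in\,]0,1[$ by means of two standard facts on analytic sets.

**Keywords** Non-convex optimization · iterative thresholding · critical step-size · sparse regularization

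**Mathematics Subject Classification** 49M05 · 65K10

## 1 Introduction

This article simplifies the convergence analysis of the generalized gradient projection method of Bredies, Lorenz and Reiterer [1]. The method alternates gradient steps with a discontinuous thresholding. Its step-sizes tend to the critical constant $L^{-1}$, where $L$ is the Lipschitz constant of the gradient. The purpose of this choice is to reach *quasi-global minimizers*, which satisfy stronger necessary conditions for global optimality than stationarity.

The main result [1, Theorem 5.1] concerns the functional $\frac12\|Ku-f\|^2+\alpha\sum_k|u_k|^p$ on $\ell^2$, with rational $p\in\,]0,1[$. It assumes that $K$ has the finite basis injectivity (FBI) property, that the eigenspace of $K^*K$ for $\|K^*K\|$ is finite-dimensional, and that eigenvalues do not accumulate there. The conclusion is that the whole sequence of iterates converges to a quasi-global minimizer. The proof combines a refined descent estimate, a continuity analysis of the thresholding function, and a finiteness theorem obtained from Gröbner bases.

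The other established approach uses the Kurdyka–Łojasiewicz (KŁ) inequality; see Attouch, Bolte and Svaiter [2], Zeng, Lin and Xu [3] and, recently, Brito, Lara and Yuan [4]. In $\ell^2$, Hu, Li, Meng and Yang [5] obtain convergence to a critical point without the above restrictions on $p$ and $K$. The KŁ argument is general, but the inequality behind it is a deep result. Moreover, the convergence theorem of [2] requires the objective to decrease by a fixed multiple of $\|u^{n+1}-u^n\|^2$, and the descent estimate loses this property as the step-sizes tend to $L^{-1}$.

Our proof has three short steps. Thresholding contracts the tails of the iterates, so their supports lie in one finite set. Adding two minimality inequalities shows that $u^{n+1}-u^n\to0$. Finally, one inner product bounds all complex solutions of the stationarity equations, which leaves only countably many possible accumulation points.

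Several ideas are borrowed. Deducing convergence from vanishing increments and a small set of accumulation points goes back to Ostrowski [6]; for thresholding it is used in [1] and, with $p=1/2$, in [7]. The descent estimate is the usual surrogate argument [8], and the jump of the thresholding function is exploited as in [1, 9]. The tail estimate follows the pattern of Darbo's measure of non-compactness argument [10]. The passage to a complex polynomial system is due to [1], and it is classical that bounded complex algebraic sets are finite (cf. [11, Chapter 14]). We prove the weaker fact that we need by the standard device of moving a transcendental coordinate.

Sections 2 and 3 set up the method and compute the thresholding function. Section 4 uses this material to recover the subsequential result [1, Theorem 4.2]. Section 5 proves the main theorem and does not depend on Section 4. Section 6 concludes, and the Appendix treats irrational exponents. No result of [1] is assumed.

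## 2 The Method and Its Descent Property

On the real space $\ell^2$ we consider
$$T_\alpha:=S+\alpha R,\qquad R(u):=\sum_k\phi(|u_k|).$$
The following conditions are in force throughout. They are implied by those of [1], and (b) holds for $\phi(t)=t^p$ with $0<p<1$.

**Assumption 2.1 (Standing hypotheses)** Let $\alpha,L>0$.

(a) $S:\ell^2\to[0,\infty[$ is differentiable, and $S'$ is Lipschitz continuous with constant $L$.

(b) $\phi:[0,\infty[\,\to[0,\infty[$ is continuous, non-decreasing and unbounded, with $\phi(0)=0$. On $]0,\infty[$ it has a strictly convex derivative, and $\phi'(t)\to\infty$ as $t\to0$.

By the mean value theorem, $\phi(t)/t\to\infty$ as $t\to0$. Hence $\phi$ dominates a positive multiple of $t^2$ on each bounded interval. A bound on $R(u)$ therefore bounds first $\sup_k|u_k|$ and then $\|u\|$.

Let $\operatorname{prox}_{s\alpha\phi}(x)$ be the set of minimizers of $t\mapsto\frac12(t-x)^2+s\alpha\phi(|t|)$. Starting from $u^0\in\ell^2$ with $R(u^0)<\infty$, the method chooses
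$$u^{n+1}_k\in\operatorname{prox}_{s_n\alpha\phi}\big(u^n_k-s_nS'(u^n)_k\big),\qquad s_n=\frac1{L+\varepsilon_n},\qquad 0<\varepsilon_n\to0.\tag{1}$$
By Lemma 3.1 below, each $u^{n+1}$ has finite support. The step-sizes of [1] correspond to $\varepsilon_n=1/(n+1)$.

Write
$$d^n:=u^{n+1}-u^n,\qquad h(t):=\tfrac L2t^2+\alpha\phi(|t|),\qquad W(u):=Lu-S'(u).$$
Dividing the proximal objective by $s_n$ and expanding the square turns (1) into
$$u^{n+1}_k\ \text{ minimizes }\ t\mapsto h(t)-W(u^n)_k\,t+\tfrac{\varepsilon_n}2(t-u^n_k)^2.\tag{2}$$
We call $u\in\ell^2$ a *fixed point* if, for every $k$,
$$u_k\ \text{ minimizes }\ t\mapsto h(t)-W(u)_k\,t.\tag{3}$$
Equivalently, $u_k\in\operatorname{prox}_{L^{-1}\alpha\phi}(u_k-L^{-1}S'(u)_k)$.

**Proposition 2.1 (Descent)** *The sequence $(u^n)$ is bounded. The numbers*
$$D_n:=\tfrac L2\|d^n\|^2-\int_0^1\langle S'(u^n+\theta d^n)-S'(u^n),d^n\rangle\,d\theta$$
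*are non-negative, and $\sum_n\big(D_n+\frac{\varepsilon_n}2\|d^n\|^2\big)<\infty$.*

*Proof* Lipschitz continuity gives $D_n\ge0$. Compare $u_k^{n+1}$ with the competitor $u_k^n$ in (1) and sum over $k$:
$$\alpha R(u^{n+1})+\langle S'(u^n),d^n\rangle+\tfrac{L+\varepsilon_n}2\|d^n\|^2\le\alpha R(u^n).$$
This says $D_n+\frac{\varepsilon_n}2\|d^n\|^2\le T_\alpha(u^n)-T_\alpha(u^{n+1})$. Summing over $n$ shows that the series converges and that $\alpha R(u^n)\le T_\alpha(u^0)$. □

**Proposition 2.2 (Passage to the limit)** *If $u^{n+1}\to u$ and $W(u^{n+1})-W(u^n)\to0$ along a subsequence, then $u$ is a fixed point.*

*Proof* Along the subsequence, $W(u^n)\to W(u)$. Pass to the limit in the inequality that compares $u_k^{n+1}$ with a fixed $t$ in (2). The terms containing $\varepsilon_n$ vanish because $(u^n)$ is bounded. □

## 3 The Scalar Proximity Operator

For $s,t>0$ put
$$\rho_s(t):=t+s\alpha\phi'(t),\qquad\psi(t):=\frac{2(\phi(t)-t\phi'(t))}{t^2}.$$
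The next formula is that of [1, Lemma 3.3]. It identifies (1) with the explicit thresholding rule.

**Lemma 3.1 (Thresholding formula)** *For each $s>0$ there is exactly one $\lambda_s>0$ with $\psi(\lambda_s)=(s\alpha)^{-1}$, and $\lambda_s$ increases with $s$. With $\tau_s:=\rho_s(\lambda_s)>0$, the map $\rho_s:[\lambda_s,\infty[\,\to[\tau_s,\infty[$ is bijective, and*
$$\operatorname{prox}_{s\alpha\phi}(x)=\begin{cases}\{0\},&|x|<\tau_s,\\ \{0,\operatorname{sign}(x)\lambda_s\},&|x|=\tau_s,\\ \{\operatorname{sign}(x)\rho_s^{-1}(|x|)\},&|x|>\tau_s.\end{cases}$$

*Proof* We have
$$\psi(t)=-2\int_0^1(1-\theta)\,\frac{\phi'(t)-\phi'(\theta t)}{t-\theta t}\,d\theta .$$
These chord slopes of $\phi'$ increase strictly with $t$, so $\psi$ decreases strictly. The function $g(t):=t/2+s\alpha\phi(t)/t$ tends to $\infty$ at both ends of $]0,\infty[$, and $g'=(1-s\alpha\psi)/2$. Hence $\lambda_s$ exists, is the unique minimizer of $g$, and increases with $s$.

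Since $\rho_s=g+tg'$, we get $\tau_s=\min g$ and $\rho_s(t)>\tau_s$ for $t>\lambda_s$. The convex function $\rho_s$ is therefore strictly increasing and unbounded on $[\lambda_s,\infty[$.

By symmetry, let $x\ge0$, so that all minimizers are non-negative. The proximal objective at $t>0$, minus its value at $0$, equals $t(g(t)-x)$. This settles the case $x\le\tau_s$. If $x>\tau_s$, a minimizer $t$ is positive and satisfies $\rho_s(t)=x>g(t)$. Thus $g'(t)>0$, that is, $t>\lambda_s$. □

**Definition 3.1 (Quasi-global minimizers [1])** A finitely supported $u$ is a *quasi-global minimizer* of $T_\alpha$ if

(a) $-S'(u)_k=\alpha\operatorname{sign}(u_k)\phi'(|u_k|)$ and $|u_k|\ge\lambda_{1/L}$ whenever $u_k\ne0$,

(b) $|S'(u)_k|\le L\tau_{1/L}$ whenever $u_k=0$.

**Corollary 3.1 (Fixed points)** *Every fixed point is a quasi-global minimizer.*

*Proof* Lemma 3.1 with $s=1/L$ and $x=u_k-S'(u)_k/L$ gives (a) and (b). The support is finite by (a), since $u\in\ell^2$. □

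With $\kappa:=\inf_n\lambda_{s_n}>0$, the lemma also shows that
$$u^n_k=0\quad\text{or}\quad|u^n_k|\ge\kappa\qquad\text{for all }k\text{ and all }n\ge1.\tag{4}$$
In what follows, $M_m$ is the projection that sets the first $m$ coordinates to zero. Since $M_m\to0$ pointwise, $\|M_mE\|\to0$ for every bounded operator $E$ of finite rank.

## 4 Application to Separable Penalties

For $\varepsilon_n=1/(n+1)$, the following statement gives [1, Theorem 4.2]. We follow the outline of [1], with Proposition 2.2 replacing the continuity analysis of the proximity operator.

**Theorem 4.1 (Subsequential convergence)** *Let Assumption 2.1 hold and let $\sum_n\varepsilon_n=\infty$. Suppose there are $0\le L_*<L$ and an orthogonal projection $P$ of finite rank such that, with $Q:=\mathrm{id}-P$,*
$$\|S'(u)-S'(v)\|^2\le L^2\|P(u-v)\|^2+L_*^2\|Q(u-v)\|^2\qquad\text{for all }u,v.$$
*Then every sequence generated by (1) is relatively compact and has a quasi-global minimizer as a strong accumulation point.*

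*Proof* Apply $\langle y,d\rangle\le\|y\|^2/(2L\theta)+L\theta\|d\|^2/2$ to the integrand in $D_n$. The hypothesis gives
$$D_n\ge\frac{L^2-L_*^2}{4L}\|Qd^n\|^2,$$
so $Qd^n\to0$. For a suitable $m$ and all large $n$, it follows that
$$\|M_md^n\|\le\|M_mP\|\,\|d^n\|+\|Qd^n\|<\kappa.$$
By (4), the finite support of $M_mu^n$ is eventually constant. The bounded sequence $(u^n)$ thus lies in a finite-dimensional space.

Finally, $\sum\varepsilon_n\|d^n\|^2<\infty=\sum\varepsilon_n$ yields a subsequence along which $d^n\to0$ and $u^{n+1}$ converges. Apply Proposition 2.2 and Corollary 3.1. □

## 5 Application to Tikhonov Functionals with $\ell^p$ Penalty

Let $H$ be a Hilbert space, $K:\ell^2\to H$ a non-zero bounded linear operator, $f\in H$ and $0<p<1$. Set
$$S(u):=\tfrac12\|Ku-f\|^2,\qquad\phi(t):=t^p,\qquad L:=\|K^*K\|.$$
Here $\psi(t)=2(1-p)t^{p-2}$, so that
$$\lambda_s=(2s\alpha(1-p))^{1/(2-p)},\qquad \tau_s=\frac{2-p}{2-2p}\,\lambda_s.$$
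By Lemma 3.1, Algorithm 1 of [1] is the iteration (1) with $\varepsilon_n=1/(n+1)$ and a particular rule for ties. We allow any rule.

Put $A:=K^*K$, $b:=K^*f$ and $B:=L\,\mathrm{id}-A$. Then $B$ is self-adjoint, $0\le B\le L\,\mathrm{id}$, and
$$W(u)=Bu+b,\qquad D_n=\tfrac12\langle Bd^n,d^n\rangle\ge\tfrac1{2L}\|Bd^n\|^2.$$
Propositions 2.1 and 2.2 now show that
$$Bd^n\to0,\quad\text{and every accumulation point of }(u^n)\text{ is a fixed point.}\tag{5}$$

The first two lemmas need no further hypothesis on $K$ or $p$.

**Lemma 5.1 (A common finite support)** *There is an $m$ such that all $u^n$, $n\ge1$, are supported in $\{1,\dots,m\}$.*

*Proof* Choose $C>\sup_n\|u^n\|$ and put $\delta:=\alpha pC^{p-2}$. If $t=u^{n+1}_k\ne0$, differentiation in (2) gives
$$(L+\varepsilon_n+\alpha p|t|^{p-2})\,t=(Bu^n+b+\varepsilon_nu^n)_k.$$
Hence $(L+\delta)|u_k^{n+1}|\le|(Bu^n+b+\varepsilon_nu^n)_k|$ for every $k$. Splitting $u^n=M_ju^n+(\mathrm{id}-M_j)u^n$, we obtain for all $j$ and $m$
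$$(L+\delta)\|M_mu^{n+1}\|\le L\|M_ju^n\|+C\|M_mB(\mathrm{id}-M_j)\|+\|M_mb\|+C\varepsilon_n .$$
The numbers $\eta_m:=\limsup_n\|M_mu^n\|$ decrease to some $\eta\ge0$. Let first $n$, then $m$, and then $j$ tend to infinity. Since $B(\mathrm{id}-M_j)$ has finite rank, the result is $(L+\delta)\eta\le L\eta$.

Thus $\eta=0$, and $\eta_m<\kappa$ for some $m$. By (4), $M_mu^n=0$ for all large $n$. Enlarge $m$ to cover the finitely many remaining supports. □

By (5), a persistent jump of the iterates must approach the kernel of $B$. The positivity of $\varepsilon_n$ excludes such jumps, however fast $\varepsilon_n$ decays.

**Lemma 5.2 (Vanishing increments)** *We have $d^n\to0$.*

*Proof* Otherwise, by boundedness and Lemma 5.1, there is a subsequence along which $u^n\to u$ and $d^n\to d\ne0$, with $d$ finitely supported. By (5), $Bd=0$ and $u$ is a fixed point. Test (2) with $t=u_k$, test (3) with $t=u_k^{n+1}$, and add. The values of $h$ cancel, leaving
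$$\big(B(u^n-u)\big)_k\,(u_k^{n+1}-u_k)\ \ge\ \frac{\varepsilon_n}2\Big[(d_k^n)^2-(u_k-u_k^n)^2\Big].$$
Let $d_k\ne0$. Along the subsequence, the bracket tends to $d_k^2>0$, and $u_k^{n+1}-u_k\to d_k$. Hence $(B(u^n-u))_k\,d_k>0$ for all large $n$ in the subsequence. Summing over the finitely many such $k$ gives the contradiction
$$0<\langle B(u^n-u),d\rangle=\langle u^n-u,Bd\rangle=0.\qquad\square$$

Recall that $K$ has the *FBI property* if it is injective on finitely supported sequences.

**Lemma 5.3 (Countably many candidates)** *Let $p=q/r$ be rational, with $q,r\in\mathbb N$, and let $K$ have the FBI property. For each $m$, at most countably many quasi-global minimizers are supported in $\{1,\dots,m\}$.*

*Proof* For $z\in\mathbb C^m$ put $y_k(z):=b_k-\sum_{l\le m}A_{kl}z_l$. A quasi-global minimizer $u$ supported in $\{1,\dots,m\}$ satisfies $u_ky_k(u)=\alpha p|u_k|^p$ for all $k\le m$. It therefore solves the polynomial system
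$$\big(z_ky_k(z)\big)^{2r}=(\alpha p)^{2r}z_k^{2q},\qquad k=1,\dots,m.\tag{6}$$
Every complex solution of (6) satisfies $|z_ky_k(z)|=\alpha p|z_k|^p$. By the FBI property, the symmetric matrix $(A_{kl})_{k,l\le m}$ has least eigenvalue $\mu>0$. Consequently,
$$\mu\|z\|^2\le\sum_{k\le m}\bar z_k\big(b_k-y_k(z)\big)\le\|b\|\,\|z\|+\alpha pm\|z\|^p.\tag{7}$$
So the complex solutions of (6) form a bounded set.

Let $\mathbb F$ be the countable field generated over $\mathbb Q$ by $\alpha$ and the $b_k$, $A_{kl}$ with $k,l\le m$. Only countably many numbers are algebraic over $\mathbb F$. It thus suffices to show that every coordinate of a solution $z$ is algebraic over $\mathbb F$.

Suppose that $z_k$ is transcendental. Complete $t_1:=z_k$ to a transcendence basis $t_1,\dots,t_e$ of $\mathbb F(z_1,\dots,z_m)$ over $\mathbb F$. For $N\in\mathbb N$, the substitution $t_1\mapsto t_1+N$ defines an automorphism of $\mathbb F(t_1,\dots,t_e)$ that fixes $\mathbb F$. A field embedding into $\mathbb C$ extends to every algebraic extension [12, Chapter V, §2]. Hence this automorphism extends to an embedding $\sigma:\mathbb F(z_1,\dots,z_m)\to\mathbb C$.

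Since (6) has coefficients in $\mathbb F$, the vector $(\sigma z_1,\dots,\sigma z_m)$ is again a solution. Its $k$-th coordinate is $z_k+N$, which contradicts boundedness for large $N$. □

The three lemmas give the main theorem.

**Theorem 5.1 (Strong convergence for rational $p$)** *Let $p\in\,]0,1[$ be rational, and let $K:\ell^2\to H$ be a bounded linear operator with the FBI property. Then every sequence generated by (1), and in particular by Algorithm 1 of [1], converges in $\ell^2$ to a quasi-global minimizer of $T_\alpha$.*

*Proof* By Proposition 2.1 and Lemma 5.1, $(u^n)_{n\ge1}$ is a bounded sequence in some $\mathbb R^m$. Its accumulation points are quasi-global minimizers by (5) and Corollary 3.1. By Lemma 5.3, there are at most countably many of them.

Suppose that $\liminf_nu^n_k<\limsup_nu^n_k$ for some $k$. The sequence $(u_k^n)_n$ crosses each intermediate level $c$ infinitely often, and its increments tend to zero by Lemma 5.2. So a subsequence converges to $c$, and by compactness $c$ is the $k$-th coordinate of an accumulation point. This produces uncountably many accumulation points, a contradiction. Hence all $m$ coordinates converge. □

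*Remark 5.1* Theorem 5.1 contains [1, Theorem 5.1] and omits its hypotheses (a) and (b) on the spectrum of $K^*K$. The proof in the report [1] ends by invoking its Proposition 2.3, which is stated for step-sizes bounded away from $L^{-1}$ and relies on $d^n\to0$. For the step-sizes of Algorithm 1, that property is verified there only along a subsequence. Lemma 5.2 supplies it for the whole sequence.

## 6 Concluding Remarks

Apart from calculus and elementary Hilbert space theory, the proof of Theorem 5.1 uses two basic facts on fields: transcendence bases exist, and embeddings into $\mathbb C$ extend to algebraic extensions. The single system (6) covers all supports and sign patterns in $\{1,\dots,m\}$, so there is no need to show that they stabilize.

Rationality of $p$ and the FBI property enter only in Lemma 5.3. We have not removed the FBI property. Estimate (7), however, is valid for every $p\in\,]0,1[$. The Appendix uses it to show that, under the FBI property, quasi-global minimizers are discrete for irrational exponents as well. This question was left open in [1, Section 7].

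## A Appendix: Irrational Exponents

We use two standard facts from local analytic geometry [13, 14]. Let $F$ be a holomorphic map from an open subset of $\mathbb C^m$ to $\mathbb C^m$.

(i) The set of points $a$ that are isolated in their fibre $F^{-1}(F(a))$ is open. This is a case of the upper semicontinuity of fibre dimension.

(ii) If $a$ is not isolated in its fibre, there is a non-constant holomorphic map $\gamma$ from the unit disc into that fibre with $\gamma(0)=a$.

**Proposition A.1 (Arbitrary exponents)** *In the setting of Section 5, let $p\in\,]0,1[$ and let $K$ have the FBI property. Then only finitely many quasi-global minimizers have any given support. Consequently, the quasi-global minimizers form a discrete set, and the conclusion of Theorem 5.1 holds.*

*Proof* The empty support is trivial. After relabelling, let the support be $\{1,\dots,m\}$. With $y_k$ as above, set
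$$Z:=\{z\in(\mathbb C\setminus\{0\})^m:\ |y_k(z)|=\alpha p|z_k|^{p-1}\text{ for all }k\}.$$
Estimate (7) shows that $Z$ is bounded. The $y_k$ are then bounded on $Z$, so the $|z_k|$ are bounded away from zero. Hence $Z$ is compact.

Near $a\in Z$, choose branches of the powers and put $F_k(z):=z_k^{1-p}y_k(z)$. Another choice multiplies $F_k$ by a constant of modulus one, so the local fibres of $F$ do not depend on the choice. The fibre through $a$ lies in $Z$, because $|F_k(a)|=\alpha p$. Let $\Sigma$ be the set of $a\in Z$ that are not isolated in their fibre. By (i), $\Sigma$ is compact.

Suppose that $\Sigma\neq\emptyset$. Take $a\in\Sigma$ of maximal norm and $\gamma(\zeta)=\sum_jc_j\zeta^j$ as in (ii). The image of $\gamma$ is connected and is not a point, so it lies in $\Sigma$. But the mean of $\|\gamma\|^2$ over $|\zeta|=\frac12$ is $\sum_j4^{-j}\|c_j\|^2>\|a\|^2$, a contradiction. Thus $\Sigma=\emptyset$.

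The quasi-global minimizers in question belong to the closed set
$$V:=\{u\in Z\cap\mathbb R^m:\ y_k(u)=\alpha p\operatorname{sign}(u_k)|u_k|^{p-1}\text{ for all }k\}.$$
Points of $V$ near $a\in V$ have the same signs as $a$, and hence the same value of $F$. So $V$ is discrete and compact, and therefore finite.

Quasi-global minimizers with different supports are at distance at least $\lambda_{1/L}$, which proves discreteness. Finally, the finiteness just shown replaces Lemma 5.3 in the proof of Theorem 5.1. □
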